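# Frequent Subgraph Mining with a Sample Logarithmic in the Output: Tight Bounds on the Negative Border of Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent subgraph mining asks for the connected graphs that occur as induced subgraphs in at least a fraction $\theta$ of a collection of graphs. Pellizzoni showed that a sample of $O((v+\ln(1/\delta))/\varepsilon^2)$ graphs yields an approximate solution, where $v$ is the VC dimension of the patterns. The value of $v$ can grow with the size of the graphs even when almost no pattern is frequent.

We show that $v$ can be replaced by $\ln(N+\ell)$, where $N$ is the number of patterns of frequency at least $\theta-2\varepsilon$ and $\ell$ is the number of labels. The proof rests on an extremal theorem: a family of $N$ connected graphs that is closed under connected induced subgraphs has at most $6N^3$ minimal non-members with three or more nodes. The exponent 3 is optimal, whereas direct counting gives a bound that can be exponential in $N$. We also prove a bound that is nearly linear in $N$, up to factors polynomial in $\ell$ and in the pattern size.

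When these factors are $N^{o(1)}$, the sample size has leading term $\ln N/(2\varepsilon^2)$, and we prove that its constant is optimal. A progressive algorithm gives a similar guarantee without knowing $N$.

# Chapter 1. Introduction

Molecules, proteins and discussion threads are commonly stored as labelled graphs, and the substructures that recur across such a collection are a basic summary of it. Finding them is expensive, because each candidate has to be tested for containment in each graph.

A natural remedy is to mine a random sample, and the question is how large the sample must be. Pellizzoni [Pel22, Theorem 11] (see also [PV23]) proved that mining

$$\frac{c_0}{\varepsilon^2}\Big(v+\ln\frac1\delta\Big)$$

random graphs at threshold $\theta-\varepsilon$ gives a $2\varepsilon$-close approximation with probability $1-\delta$. Here $c_0$ is an unspecified constant and $v$ bounds the VC dimension. He bounded the VC dimension by the *c-bound*, roughly the logarithm of the number of patterns inside the richest graphs of the dataset.

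Both quantities account for every pattern, however rare. In this work we show that the number of frequent patterns, together with the number of labels, is enough to control the sample size.

## 1.1 Related work

We review uniform deviation bounds, their use in pattern mining, and candidate generation for graphs.

### 1.1.1 Uniform Deviation Bounds

The sample size above comes from the VC theorem in the form of [LLS01]. Rademacher averages [RU15, PCVR20] and local Glivenko–Cantelli bounds [CK23] adapt to the distribution of the data. Applied to the set of all patterns, each of these tools bounds the largest deviation of any pattern. Section 6.2 shows that even the exact value of this deviation can call for a sample arbitrarily larger than ours.

### 1.1.2 Approximate Pattern Mining

For itemsets, sample sizes that depend on transaction lengths were given in [CPS09, RU14], and progressive schemes in [PRUV10, RU15].

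The *negative border* is the set of minimal infrequent patterns. Toivonen [Toi96] used it to check the result of sampling, and Mannila and Toivonen [MT97] studied it for general patterns. Riondato and Vandin [RV14] used it to shrink the range space when mining true frequent itemsets. The idea that only the frequent patterns and their border need to be controlled comes from these works. For itemsets the border is easy to count, since an itemset has at most one extension per item. Sharper counts of Kruskal–Katona type appear in [GGV05].

### 1.1.3 Frequent Subgraph Mining

Under non-induced containment a pattern grows by one edge at a time [YH02], and has polynomially many extensions. Under induced containment, the setting of [IWM00, Pel22], a $k$-node pattern grows by a node and all its incident edges, which can be done in up to $\ell^{k+1}$ ways. Counting extensions therefore puts a term $k\ln\ell$ in the sample size, and $k$ can be as large as $N$.

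Joining two frequent patterns along a common part does not immediately help, since automorphisms of that part allow many different joins [KK01]. Efficient enumeration is known for graphs of bounded treewidth [HOR13]. For general graphs, we know of no earlier bound on the border that is polynomial in $N$.

Our main tool is Shearer's inequality [CGFS86]. Bollobás and Thomason [BT95] used inequalities of this kind to count the members of a hereditary class on a numbered node set. Here we must count isomorphism classes without losing a factorial, and we may use only connected subgraphs.

## 1.2 Contributions

Let $N$ be the number of patterns of frequency at least $\theta-2\varepsilon$, and let $k$ be the largest number of nodes among them.

- We prove that the negative border has at most
$$\min\Big\{6N^3,\ 2k^6\ell^3Ne^{\sqrt{2\ln N\ln\ell}}\Big\}$$
patterns with three or more nodes. There are families that attain the first bound up to a constant factor, and families that attain the second up to a factor polylogarithmic in $N$.

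- We strengthen [Pel22, Theorem 11]. Its conclusion holds with $v$ replaced by a local VC dimension that is never larger. It also holds for every sample of size at least
$$\frac1{2\varepsilon^2}\ln\frac{14N^3+2\ell^3}{\delta},$$
whatever the size of the graphs.

- When $\ln(k\ell)=o(\ln N)$ and $\delta$ is fixed, we reduce the sample size to $(1+o(1))\ln N/(2\varepsilon^2)$. As $\varepsilon\to0$, no algorithm based on a uniform sample has a smaller constant valid for all thresholds.

- We give a test, computed from the sample alone, which certifies that the sample is large enough. It yields a progressive algorithm and a method for true frequent subgraph mining.

## 1.3 Roadmap

Chapter 2 fixes the notation. Chapter 3 bounds the negative border, and Chapter 4 derives the bound on the local VC dimension. Chapter 5 contains the sampling algorithms, Chapter 6 the lower bounds, and Chapter 7 two open questions.

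# Chapter 2. Preliminaries

Section 2.1 defines the mining problem. Sections 2.2 and 2.3 state the known results that we use.

## 2.1 Frequent Subgraph Mining

Graphs are finite, simple and undirected. Nodes and edges have labels from finite non-empty sets $\Sigma_V$ and $\Sigma_E$, and isomorphisms preserve labels. We set
$$\ell=\max\{|\Sigma_V|,\,|\Sigma_E|+1\}.$$
Thus a node has at most $\ell$ possible values, and so does a pair of nodes, counting "no edge" as a value. Unlabelled graphs have $\ell=2$.

A *pattern* is an isomorphism class of non-empty connected graphs. We write $P\subseteq G$ if $P$ is isomorphic to an induced subgraph of $G$. A family of patterns is *downward closed* if every pattern contained in a member is also a member.

We fix a downward closed set $\mathcal P$ of patterns of interest. This covers the two cases for which [Pel22] computes its bounds: all patterns, and all patterns up to a given size.

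Let $\pi$ be a distribution on graphs, which are called *transactions* and need not be connected. For a dataset $\mathcal D$, that is, a finite multiset of graphs, $\pi$ is uniform on $\mathcal D$. The *frequency* of $P$ is $f(P)=\Pr_{G\sim\pi}[P\subseteq G]$. For $\tau>0$, let
$$\mathcal F_\tau=\{P\in\mathcal P: f(P)\ge\tau\}.$$
This family is downward closed. It is also finite, because for some $n$ the transactions with more than $n$ nodes have total probability less than $\tau$.

A *sample* $\mathcal S$ consists of independent draws from $\pi$, and $f_{\mathcal S}(P)$ is the fraction of them that contain $P$. The set $FG(\mathcal S,\mathcal P,\theta)$ lists the patterns $P\in\mathcal P$ with $f_{\mathcal S}(P)\ge\theta$, each with its value $f_{\mathcal S}(P)$.

**Definition 1** ([RU14, Pel22]). A list of patterns of $\mathcal P$ with estimated frequencies is an *$\eta$-close approximation* at threshold $\theta$ if:

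1. it includes every pattern of $\mathcal F_\theta$;
2. it includes no pattern of frequency less than $\theta-\eta$;
3. each estimate is within $\eta$ of the frequency.

**Definition 2** ([Toi96, MT97]). Let $\mathcal F$ be downward closed. Its *negative border* $\mathrm{Bd}(\mathcal F)$ is the set of patterns $P\notin\mathcal F$ such that every other pattern contained in $P$ belongs to $\mathcal F$. For $\mathcal F\subseteq\mathcal P$ we write $\mathcal F^+=\mathcal F\cup(\mathrm{Bd}(\mathcal F)\cap\mathcal P)$.

Every pattern outside $\mathcal F$ contains a pattern of $\mathrm{Bd}(\mathcal F)$: take a smallest pattern outside $\mathcal F$ that it contains.

## 2.2 Range Spaces and Uniform Deviations

The *range* of a pattern is the set of transactions in the support of $\pi$ that contain it. A family $\mathcal Q$ of patterns *shatters* a set $A$ of transactions if every subset of $A$ is the intersection of $A$ with the range of some pattern of $\mathcal Q$. The largest size of a shattered set is denoted by $VC(\mathcal Q)$. By Sauer's lemma, $\mathcal Q$ cuts out at most $\sum_{i\le VC(\mathcal Q)}\binom{|A|}{i}$ subsets of any finite $A$.

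**Theorem 1** (Hoeffding's inequality with a union bound; [LLS01]). *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon,\delta<1$, let $\mathcal Q$ be a finite non-empty family of patterns, and let $d\ge\max\{1,VC(\mathcal Q)\}$. If*
$$|\mathcal S|\ge\min\Big\{\frac1{2\varepsilon^2}\ln\frac{2|\mathcal Q|}\delta,\ \frac{c_0}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\Big\},$$
*then with probability at least $1-\delta$ we have $|f_{\mathcal S}(P)-f(P)|\le\varepsilon$ for all $P\in\mathcal Q$.*

## 2.3 Entropy

We write $\mathsf H$ for Shannon entropy with natural logarithms. We use the chain rule and the fact that conditioning does not increase entropy. We also use Gibbs' inequality, $\mathsf H(X)\le\mathbb E\ln(1/q(X))$, which holds for every probability mass function $q$.

**Theorem 2** (Shearer's inequality [CGFS86]). *Let $Y$ be a finite array of finitely valued random variables. If every entry belongs to at least $r$ of the subarrays $Y^{(1)},\dots,Y^{(b)}$, then $r\,\mathsf H(Y)\le\sum_i\mathsf H(Y^{(i)})$.*

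# Chapter 3. Negative Border of Subgraphs

Throughout this chapter, $\mathcal F$ is a downward closed family of $N\ge1$ patterns. Of these, $N_j$ have $j$ nodes, and the largest has $k$ nodes. We set
$$s=\sqrt{2\ln N\ln\ell}.$$

A connected graph with at least two nodes stays connected when a leaf of a spanning tree is deleted. Hence $N_j\ge1$ for $1\le j\le k$, so that $k\le N$. For the same reason, border patterns have at most $k+1$ nodes.

## 3.1 Restoring a Deleted Node

We first show that little information is needed to restore a randomly deleted node. A graph may have one distinguished node, its *root*, which isomorphisms must preserve. The other nodes are *ordinary*.

**Lemma 1.** *Let $Q$ be a random isomorphism class of graphs with $b\ge1$ ordinary nodes, either all rooted or all unrooted. Let $Q'$ be the class obtained by deleting a uniformly random ordinary node. Then*
$$\mathsf H(Q\mid Q')\le(b+1)\ln\ell. \tag{1}$$
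*If $b\ge3$, then also*
$$\mathsf H(Q\mid Q')\le\frac{2}{b-2}\,\mathsf H(Q')+2\ln\frac{b+1}2. \tag{2}$$

*Proof.* A representative of $Q'$ has at most $b$ nodes, so a node can be added to it in at most $\ell^{b+1}$ ways. This gives (1).

For (2), number the ordinary nodes of a representative of $Q$ by a uniformly random bijection with $\{1,\dots,b\}$. Give the root, if there is one, the number 0. Let $Y$ be the resulting array of values of nodes and pairs. Let $Y^{(i)}$ be the subarray of entries that do not involve node $i$. We may take $Q'$ to be the class of $Y^{(b)}$.

By symmetry, $Y^{(1)},\dots,Y^{(b)}$ have the same entropy. Every entry belongs to at least $b-2$ of them. Theorem 2 gives $(b-2)\mathsf H(Y)\le b\,\mathsf H(Y^{(b)})$, that is,
$$\mathsf H(Y\mid Y^{(b)})\le\frac2{b-2}\,\mathsf H(Y^{(b)}).$$

Given $Q$ and the node that received the number $b$, the numbering of the other ordinary nodes is still uniform. The conditional law of $Y^{(b)}$ given $(Q,Q')$ is therefore that of a uniformly numbered representative of $Q'$. So $Q$ and $Y^{(b)}$ are conditionally independent given $Q'$. Since $Q'$ is a function of $Y^{(b)}$, and $Q$ is a function of $Y$, we get
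$$\mathsf H(Q\mid Q')=\mathsf H(Q\mid Y^{(b)})\le\mathsf H(Y\mid Y^{(b)}).$$

Finally, $\mathsf H(Y^{(b)})\le\mathsf H(Q')+\ln((b-1)!)$. The inequality of arithmetic and geometric means, applied to $2,\dots,b-1$, gives $((b-1)!)^{1/(b-2)}\le(b+1)/2$. Combining these bounds proves (2). □

The numbering of the nodes thus costs a factor of order $b^2$ instead of a factorial. We now balance the two bounds.

**Lemma 2.** *In the setting of Lemma 1, if $\mathsf H(Q')\le\ln(bN)$, then $\mathsf H(Q\mid Q')\le s+\ln(b^2\ell^3)$.*

*Proof.* For $b\le2$ this follows from (1). For $b\ge3$, the numbers $(b-2)\ln\ell$ and $2\ln N/(b-2)$ have product $s^2$, so one of them is at most $s$.

If the first is at most $s$, then (1) gives the bound $s+3\ln\ell$. If the second is at most $s$, then (2) gives the bound
$$s+2\ln\Big(b^{1/(b-2)}\cdot\frac{b+1}2\Big)\le s+\ln(4b^2),$$
because $b^{1/(b-2)}\le3$ and $(b+1)/2\le2b/3$. Since $4\le\ell^3$, the claim follows in both cases. □

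## 3.2 Bounding the Negative Border

A *cut node* of a connected graph is a node whose deletion disconnects it. If a border pattern has no cut node, every single-node deletion leaves a member of $\mathcal F$, and Lemma 1 applies directly.

**Lemma 3.** *The number of patterns of $\mathrm{Bd}(\mathcal F)$ with at least three nodes and no cut node is at most $\min\{4N^3,\ k^6\ell^3Ne^s\}$.*

*Proof.* Let $\mathcal A_j$ be the set of these patterns with $j$ nodes, and suppose that it is not empty. Then $3\le j\le k+1$, so $k\ge2$.

Let $Q$ be uniform on $\mathcal A_j$, with no root and with $b=j$. Then $Q'$ is one of the $N_{j-1}$ patterns of $\mathcal F$ with $j-1$ nodes. Since $\ln|\mathcal A_j|\le\mathsf H(Q')+\mathsf H(Q\mid Q')$, inequality (2) gives
$$|\mathcal A_j|\le N_{j-1}\Big(N_{j-1}^{1/(j-2)}\cdot\frac{j+1}2\Big)^2.$$

We have $N\ge N_{j-1}+j-2$. Applying the inequality of the means to $N_{j-1}$ and $j-3$ ones, we obtain
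$$N_{j-1}^{1/(j-2)}\le\frac{N_{j-1}+j-3}{j-2}\le\frac N{j-2}.$$
As $(j+1)/(2(j-2))\le2$, it follows that $|\mathcal A_j|\le4N^2N_{j-1}$. Summing over $j$ gives the first bound.

Using Lemma 2 in place of (2) gives $|\mathcal A_j|\le N_{j-1}(k+1)^2\ell^3e^s$. Since $(k+1)^2\le k^6$, summing over $j$ gives the second bound. □

We turn to border patterns $P$ that have a cut node. A *block* is a maximal connected subgraph with no cut node of its own. It is either an edge or a 2-connected graph. An *end block* is a block that contains exactly one cut node of $P$, and $P$ has at least two end blocks.

For each such $P$ we fix a representative and an end block $Q$, choosing an edge whenever some end block is an edge. Let $z$ be the cut node in $Q$. Let $R$ be the connected graph obtained from $P$ by deleting the nodes of $Q-z$. We root both $Q$ and $R$ at $z$. No edge joins $Q-z$ to $R-z$, so the two rooted classes determine $P$.

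**Lemma 4.** *At most $2N^3$ patterns of $\mathrm{Bd}(\mathcal F)$ have a cut node.*

*Proof.* Since $R\in\mathcal F$, its rooted class has at most $kN\le N^2$ possible values. It suffices to show that the rooted class of $Q$ has at most $2N$.

If $Q$ is an edge, there are at most $2N_2$ possibilities.

Otherwise every end block has at least three nodes. So does $R$, because it contains another end block. Choose a neighbour $y$ of $z$ in $R$. The nodes of $Q$ together with $y$ induce a proper connected subgraph of $P$, which is a member of $\mathcal F$ with at least four nodes. In this subgraph $y$ is the only node of degree one, and its neighbour is $z$. Its class therefore determines the rooted class of $Q$. This leaves at most $N-N_2$ possibilities.

The total is at most $N+N_2\le2N$. □

**Lemma 5.** *At most $k^6\ell^3Ne^s$ patterns of $\mathrm{Bd}(\mathcal F)$ have a cut node.*

*Proof.* Let $\mathcal C_b$ be the set of these patterns whose chosen block has $b+1$ nodes. Some node lies outside the block, so $1\le b\le k-1$.

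Suppose that $\mathcal C_b$ is not empty. Let $P$ be uniform on $\mathcal C_b$, and let $w$ be a uniformly random node of $Q-z$. Both $P-w$ and $Q'=Q-w$ are connected, so they belong to $\mathcal F$. We root $Q'$ at $z$. It has $b$ nodes, so its rooted class satisfies $\mathsf H(Q')\le\ln(bN)$.

Let $t$ be the number of components of $Q-z-w$. Each of them is also a component of $P-w-z$. The graph $Q-z$ is connected, and $t$ is at most the degree of $w$ in a fixed spanning tree of it. A tree has average degree less than 2, so $\mathbb E\,t\le2$.

Fix a representative of every pattern of $\mathcal F$, with nodes in $\{1,\dots,k\}$. For each pair $(P,w)$, fix an isomorphism from $P-w$ to its representative. Let $T$ be the triple consisting of:

- the class of $P-w$;
- the image of $z$;
- the set $U\subseteq\{1,\dots,k\}$ containing the smallest image of a node from each of the $t$ components.

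Gibbs' inequality with $q(U)=k^{-|U|}(1+1/k)^{-k}$ gives $\mathsf H(U)\le2\ln k+1$. Hence $\mathsf H(T)\le\ln(eNk^3)$.

The triple $T$ locates $z$ and the nodes of $Q-z-w$ inside $P-w$. It therefore determines the rooted classes of $R$ and of $Q'$. In particular, $T$ and the rooted class of $Q$ determine $P$. By Lemma 2,
$$\ln|\mathcal C_b|\le\mathsf H(T)+\mathsf H(Q\mid T)\le\mathsf H(T)+\mathsf H(Q\mid Q')\le\ln(eNk^3)+s+\ln(b^2\ell^3).$$
The claim follows by summing over $b$, since $\sum_{b<k}b^2\le k^3/3$ and $e<3$. □

**Theorem 3.** *Let $\mathcal F$ be a downward closed family of $N\ge1$ patterns, the largest of which has $k$ nodes. The number of patterns of $\mathrm{Bd}(\mathcal F)$ with at least three nodes is at most*
$$\beta(N,k)=\min\Big\{6N^3,\ 2k^6\ell^3Ne^{\sqrt{2\ln N\ln\ell}}\Big\}.$$

*Proof.* Add the bounds of Lemma 3 to those of Lemmas 4 and 5. □

We define $\Gamma(\mathcal F)=N+\ell^3+\beta(N,k)$ and $\Gamma(\emptyset)=\ell^3$. This function is non-decreasing under inclusion. At most $\ell+\ell^2(\ell-1)\le\ell^3$ patterns have one or two nodes, so
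$$|\mathcal F|+|\mathrm{Bd}(\mathcal F)|\le\Gamma(\mathcal F)\le7N^3+\ell^3. \tag{3}$$

## 3.3 Tightness of the Bounds

Neither the exponent 3 nor the constant 2 under the square root can be lowered.

**Theorem 4.** *For every $N\ge2$ there are label sets and a downward closed family of $N$ patterns with at least $\binom{N+1}3$ three-node border patterns. Moreover, there are arbitrarily large downward closed families of unlabelled patterns with $k=O(\sqrt{\ln N})$ and*
$$|\mathrm{Bd}(\mathcal F)|\ge(1-o(1))\,\frac{Ne^{\sqrt{2\ln N\ln2}}}{k+1}.$$

*Proof.* For the first claim, take one node label and $N-1$ edge labels. Let $\mathcal F$ consist of the single node and all single edges. Every multiset of three edge labels gives a different triangle in the border.

For the second claim, let $\mathcal F$ consist of all unlabelled patterns with at most $k$ nodes. The number of unlabelled connected graphs on $j$ nodes is $g_j=(1+o(1))2^{\binom j2}/j!$ [HP73]. Hence $N=(1+o(1))g_k$, which gives $k=O(\sqrt{\ln N})$, and
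$$|\mathrm{Bd}(\mathcal F)|=g_{k+1}=(1+o(1))\frac{N2^k}{k+1}.$$
For large $k$ we have $N\le2^{k^2/2}$, and therefore $2^k\ge e^{\sqrt{2\ln N\ln2}}$. □

# Chapter 4. Local VC Dimension of Subgraphs

We now restrict the range space to the frequent patterns and their border, and compare its dimension with the bound of [Pel22].

**Definition 3.** The *local VC dimension* at threshold $\tau>0$ is $v_\tau=VC(\mathcal F_\tau^+)$.

**Theorem 5.** *Let $N=|\mathcal F_\tau|\ge1$, and let $u$ be the VC dimension of the patterns of $\mathcal P$ with at most two nodes. Then*
$$v_\tau\le\min\Big\{VC(\mathcal P),\ \log_2\Gamma(\mathcal F_\tau),\ \max\{2u,\ 3\log_2N+4\}\Big\}.$$

*Proof.* The first bound holds because $\mathcal F_\tau^+\subseteq\mathcal P$. The second follows from (3).

For the third, suppose that $\mathcal F_\tau^+$ shatters $d>2u$ transactions. By Sauer's lemma, the patterns with at most two nodes cut out at most $2^{d-1}$ subsets of them. By Theorem 3, $\mathcal F_\tau^+$ has at most $7N^3$ other patterns. Thus $2^{d-1}\le7N^3$, and $d\le3\log_2N+4$. □

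The third bound does not involve the number of labels. A member of a shattered set of size $u$ contains at least $2^{u-1}$ of the shattering patterns. So $u\le2\log_2n+1$ when all transactions have at most $n$ nodes.

**Observation 1.** The c-bound of [Pel22] is the largest $c$ such that $c$ different transactions each contain at least $2^{c-1}$ patterns of $\mathcal P$. Suppose that the transactions of $\mathcal D$ are pairwise different and that $\tau|\mathcal D|\ge2c$. At most $c$ of them contain $2^c$ or more patterns, and each pattern of $\mathcal F_\tau$ occurs in at least $\tau|\mathcal D|/2$ of the others. Double counting gives
$$\log_2N\le c+1+\log_2(1/\tau).$$
There is no bound in the other direction: in the example of Section 6.2, $N=1$ while $c$ is arbitrarily large.

# Chapter 5. Applications

Section 5.1 applies these bounds to sampling from a dataset. Section 5.2 treats a dataset that is itself a sample from an unknown distribution.

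## 5.1 Approximate Frequent Subgraph Mining with Guarantees

The following lemma is the classical border argument [Toi96, MT97], in the form that we need.

**Lemma 6.** *Let $0<2\varepsilon<\theta$, and let $\mathcal F$ be downward closed with $\mathcal F_{\theta-2\varepsilon}\subseteq\mathcal F\subseteq\mathcal P$. If $|f_{\mathcal S}(P)-f(P)|\le\varepsilon$ for all $P\in\mathcal F^+$, then $FG(\mathcal S,\mathcal P,\theta-\varepsilon)$ is a $2\varepsilon$-close approximation at threshold $\theta$.*

*Proof.* A pattern $P\in\mathcal P\setminus\mathcal F$ contains a border pattern $P'$, which belongs to $\mathcal P$. Since $P'\notin\mathcal F$, we have $f(P')<\theta-2\varepsilon$. Hence $f_{\mathcal S}(P)\le f_{\mathcal S}(P')<\theta-\varepsilon$, and $P$ is not reported.

Every reported pattern thus lies in $\mathcal F$. Its estimate has error at most $\varepsilon$, so its frequency is at least $\theta-2\varepsilon$. Finally, every pattern of $\mathcal F_\theta$ lies in $\mathcal F$, so its sample frequency is at least $\theta-\varepsilon$ and it is reported. □

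### 5.1.1 Border-based Sample Size

We can now state the main result.

**Theorem 6.** *Let $0<2\varepsilon<\theta\le1$ and $0<\delta<1$. Put $\tau=\theta-2\varepsilon$, and let $d\ge\max\{1,v_\tau\}$. If*
$$|\mathcal S|\ge\min\Big\{\frac1{2\varepsilon^2}\ln\frac{2\Gamma(\mathcal F_\tau)}\delta,\ \frac{c_0}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\Big\},$$
*then, with probability at least $1-\delta$, $FG(\mathcal S,\mathcal P,\theta-\varepsilon)$ is a $2\varepsilon$-close approximation at threshold $\theta$.*

*In particular, with $N=|\mathcal F_\tau|$, it suffices that*
$$|\mathcal S|\ge\frac1{2\varepsilon^2}\ln\frac{14N^3+2\ell^3}\delta. \tag{4}$$
*If $N\ge1$ and the patterns of $\mathcal F_\tau$ have at most $k$ nodes, it also suffices that*
$$|\mathcal S|\ge\frac1{2\varepsilon^2}\Big(\ln N+\sqrt{2\ln N\ln\ell}+\ln\frac{8k^6\ell^3}\delta\Big). \tag{5}$$

*Proof.* Apply Theorem 1 to $\mathcal F_\tau^+$, whose size is bounded by (3), and then apply Lemma 6. Condition (4) is sufficient because $\Gamma(\mathcal F_\tau)\le7N^3+\ell^3$. Condition (5) is sufficient because $\Gamma(\mathcal F_\tau)\le4k^6\ell^3Ne^{\sqrt{2\ln N\ln\ell}}$. □

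Since $v_\tau\le VC(\mathcal P)$, Theorem 6 implies [Pel22, Theorem 11] for downward closed $\mathcal P$.

For a numerical comparison, [Pel22] draws 439,979 graphs from the Akos dataset, with $\ell=76$, $\varepsilon=0.01$ and $\delta=0.05$. That figure relies on the empirical choice $c_0=1/2$. Bound (4) has no unproved constant and is smaller whenever $N\le10^{11}$. It is below 167,000 when $N\le10^4$. These numbers are evaluations of the formula; we have not measured $N$ on that dataset.

### 5.1.2 Progressive Algorithm

The number $N$ is not known in advance, but the sample can certify that it is small enough.

Fix a set $I$ of integers $i\ge3\ln\ell$. For each $i\in I$, fix a sample size $m_i$ and an accuracy $0<\varepsilon_i<\theta/4$ such that
$$2m_i\varepsilon_i^2\ge i+\ln\frac{2i(i+1)}\delta. \tag{6}$$
Let $\mathcal S_i$ consist of the first $m_i$ draws from $\pi$. Round $i$ works as follows:

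1. Compute the family $\widehat{\mathcal F}_i$ of patterns in $FG(\mathcal S_i,\mathcal P,\theta-3\varepsilon_i)$.
2. If $\ln\Gamma(\widehat{\mathcal F}_i)\le i$, *accept* and return $FG(\mathcal S_i,\mathcal P,\theta-\varepsilon_i)$.

The test uses only the number of mined patterns and their largest size. The miner can be stopped as soon as it has found more than $e^i$ patterns.

**Theorem 7.** *With probability at least $1-\delta$, both of the following hold for all $i\in I$.*

1. *If round $i$ accepts, it returns a $2\varepsilon_i$-close approximation at threshold $\theta$.*
2. *If $i\ge\ln\Gamma(\mathcal F_{\theta-4\varepsilon_i})$, then round $i$ accepts.*

*Proof.* Fix $i$. Sort $\mathcal F_{\theta-4\varepsilon_i}$ by decreasing frequency, and among equal frequencies by increasing number of nodes. Every prefix of this list is downward closed. Let $\mathcal F$ be the longest prefix with $\ln\Gamma(\mathcal F)\le i$; the empty prefix satisfies this inequality.

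The family $\mathcal F$ does not depend on the sample, and $|\mathcal F^+|\le e^i$. By Theorem 1 and (6), all patterns of $\mathcal F^+$ are estimated within $\varepsilon_i$, except with probability $\delta/(i(i+1))$. These failure probabilities sum to at most $\delta$. Assume that no failure occurs.

Suppose that $\mathcal F$ does not include $\mathcal F_{\theta-2\varepsilon_i}$. Then the next pattern $P$ of the list has frequency at least $\theta-2\varepsilon_i$, as do all earlier ones. Moreover $P\in\mathcal F^+$. Hence $\mathcal F\cup\{P\}\subseteq\widehat{\mathcal F}_i$. By the maximality of $\mathcal F$, we have $\ln\Gamma(\widehat{\mathcal F}_i)>i$, and the round does not accept. Acceptance therefore implies $\mathcal F_{\theta-2\varepsilon_i}\subseteq\mathcal F$, and Lemma 6 gives the first claim.

Under the hypothesis of the second claim, $\mathcal F=\mathcal F_{\theta-4\varepsilon_i}$. Every border pattern in $\mathcal P$ then has sample frequency less than $\theta-3\varepsilon_i$. So $\widehat{\mathcal F}_i\subseteq\mathcal F$, and the round accepts. □

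For a target accuracy $\varepsilon<\theta/4$, take $\varepsilon_i=\varepsilon$ and the least $m_i$ allowed by (6). Run the rounds in increasing order until one accepts. With probability at least $1-\delta$, the answer is correct and the algorithm stops by round $i^*=\lceil\ln\Gamma(\mathcal F_{\theta-4\varepsilon})\rceil$. It then reads at most
$$\Big\lceil\frac1{2\varepsilon^2}\Big(i^*+\ln\frac{2i^*(i^*+1)}\delta\Big)\Big\rceil$$
transactions, and it needs no preliminary scan of the dataset. The main cost of not knowing $N$ is that patterns are counted at threshold $\theta-4\varepsilon$ instead of $\theta-2\varepsilon$.

## 5.2 True Frequent Subgraph Mining

Suppose that we are given $m$ independent graphs from an unknown distribution $\pi$. Set $m_i=m$ and
$$\varepsilon_i=\sqrt{\frac{i+\ln(2i(i+1)/\delta)}{2m}}.$$
Let $I$ consist of the integers $i\ge3\ln\ell$ with $\varepsilon_i<\theta/4$, and return the answer of the first accepting round, if there is one. By Theorem 7, the probability of returning an answer that is not $2\varepsilon_i$-close is at most $\delta$.

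The VC-based accuracy of [Pel22, Section 5.2.1] has leading term $2\sqrt{2d\ln(m+1)/m}$, where $d$ bounds the empirical VC dimension of all patterns. Ours has leading term $\sqrt{i/(2m)}$, where $i$ is governed by the logarithm of the number of mined patterns and labels.

# Chapter 6. Lower Bounds

Section 6.1 shows that the leading term of (5) is optimal. Section 6.2 shows that no bound on the largest deviation over all patterns can yield Theorem 6.

## 6.1 Optimality of the Sample Size

The lower bound holds for every family of patterns, even when the algorithm knows the family.

**Theorem 8.** *Let $0<\varepsilon<1/2$, $\theta=1/2+\varepsilon$ and $\kappa=-\frac12\ln(1-4\varepsilon^2)$. Let $\mathcal F\subseteq\mathcal P$ be a downward closed family of $N$ patterns with at most $k<N$ nodes each. Consider a possibly randomized algorithm that sees only $m\ge1$ uniformly drawn transactions. Suppose that it returns a $2\varepsilon$-close approximation with probability at least $1/2$ on every dataset in which only patterns of $\mathcal F$ occur. Then*
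$$\kappa(m+1)+\tfrac12\ln(4(m+1))\ge\ln(N/k-1).$$

*Proof.* Choose $W\ge N/k$ patterns $P_0,\dots,P_{W-1}$ of $\mathcal F$ with the same number of nodes. Fix a rational $\gamma$ with $\varepsilon<\gamma<1/2$.

For $\sigma\in\{-1,1\}^{W-1}$, form a random transaction as a disjoint union of these patterns. It always includes $P_0$, and it includes each other $P_i$ independently with probability $1/2+\sigma_i\gamma$. All probabilities are rational, so this is the uniform distribution on some dataset.

A connected subgraph lies in one component. Hence only patterns of $\mathcal F$ occur, and $P_i$ occurs exactly when it is a component. If $\sigma_i=1$, then $f(P_i)>\theta$. If $\sigma_i=-1$, then $f(P_i)<\theta-2\varepsilon$. A correct answer therefore determines $\sigma$.

Let $\sigma$ be uniformly random. Give the algorithm $m'$ draws, where $m'\in\{m,m+1\}$ is even. The pairs formed by $\sigma_i$ and the record of occurrences of $P_i$ are independent over $i$. So the best probability of recovering $\sigma$ is $(1-q)^{W-1}$, where $q$ is the least error probability for one sign.

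If $P_i$ occurs in exactly half of the draws, both values of $\sigma_i$ are equally likely. Using $\binom{m'}{m'/2}\ge2^{m'}/\sqrt{2m'}$, we get
$$q\ge\frac12\binom{m'}{m'/2}\Big(\frac14-\gamma^2\Big)^{m'/2}\ge\frac{(1-4\gamma^2)^{m'/2}}{\sqrt{8m'}}.$$
A success probability of at least $1/2$ requires $(W-1)q\le\ln2$. Since $\sqrt8\ln2<2$, this gives
$$(W-1)(1-4\gamma^2)^{m'/2}\le2\sqrt{m'}.$$
Let $\gamma$ decrease to $\varepsilon$, take logarithms, and use $m'\le m+1$. □

Fix $\varepsilon$ and $\delta\le1/2$, and take any sequence of families with $\ln(k\ell)=o(\ln N)$. By Theorem 8 and (5), the optimal sample size $m^*$ for the problem in Theorem 8, with failure probability $\delta$, satisfies
$$(1-o(1))\frac{\ln N}{\kappa}\le m^*\le(1+o(1))\frac{\ln N}{2\varepsilon^2}.$$
Since $\kappa=2\varepsilon^2(1+O(\varepsilon^2))$, the two constants agree as $\varepsilon\to0$.

## 6.2 Limits of Uniform Deviation Bounds

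**Observation 2.** Let $\mathcal P$ be the set of all unlabelled patterns. Consider a dataset in which half of the transactions are a single node. The other half are distributed as the disjoint union of a node and a uniformly random subset of the cycles $C_4,\dots,C_{W+3}$.

Suppose that $\theta-2\varepsilon>1/2$, so that $\varepsilon<1/4$. Then $N=1$. By (4), a sample of size $\lceil\ln(30/\delta)/(2\varepsilon^2)\rceil$ suffices for every $W$.

On the other hand, each of the $W$ cycles has frequency $1/4$. Condition on which of $m$ draws come from the second half. The cycles are then missed by the sample independently, each with probability at least $2^{-m}$. If $m\le\frac12\log_2W$, some cycle is missed with probability at least $1-e^{-\sqrt W}$, and in that case the largest deviation is at least $1/4$.

Any method that guarantees deviation at most $\varepsilon$ for all patterns therefore needs $\Omega(\log W)$ samples on this dataset. This holds even if the method uses the exact VC dimension or the exact Rademacher average.

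# Chapter 7. Conclusions

Apart from single nodes and edges, the negative border of $N$ connected induced subgraphs has at most $6N^3$ patterns, and the exponent is optimal. As a consequence, frequent subgraph mining needs a sample that is only logarithmic in the number of nearly frequent patterns and labels, regardless of the size of the transactions.

We leave two questions open. The first is whether, for fixed $\ell$, the border always has $N^{1+o(1)}$ patterns. This would remove the condition on $k$ from our optimal leading constant. The second is whether the border can be generated from $\mathcal F$ in polynomial time, since our proof only counts it.

# Bibliography

[BT95] B. Bollobás and A. Thomason. Projections of bodies and hereditary properties of hypergraphs. *Bull. London Math. Soc.*, 27, 1995.

[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43, 1986.

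[CK23] D. Cohen and A. Kontorovich. Local Glivenko-Cantelli. In *COLT*, 2023.

[CPS09] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, 2009.

[GGV05] F. Geerts, B. Goethals, and J. Van den Bussche. Tight upper bounds on the number of candidate patterns. *ACM Trans. Database Syst.*, 30(2), 2005.

[HOR13] T. Horváth, K. Otaki, and J. Ramon. Efficient frequent connected induced subgraph mining in graphs of bounded tree-width. In *ECML PKDD*, 2013.

[HP73] F. Harary and E. M. Palmer. *Graphical Enumeration*. Academic Press, 1973.

[IWM00] A. Inokuchi, T. Washio, and H. Motoda. An apriori-based algorithm for mining frequent substructures from graph data. In *PKDD*, 2000.

[KK01] M. Kuramochi and G. Karypis. Frequent subgraph discovery. In *ICDM*, 2001.

[LLS01] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62(3), 2001.

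[MT97] H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Min. Knowl. Discov.*, 1(3), 1997.

[PCVR20] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *KDD*, 2020.

[Pel22] P. Pellizzoni. *Frequent Subgraph Mining via Sampling with Rigorous Guarantees*. Master's thesis, University of Padova, 2022.

[PRUV10] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. Mining top-K frequent itemsets through progressive sampling. arXiv:1006.5235, 2010.

[PV23] P. Pellizzoni and F. Vandin. VC-dimension and Rademacher averages of subgraphs, with applications to graph mining. In *ICDE*, 2023.

[RU14] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Trans. Knowl. Discov. Data*, 8(4), 2014.

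[RU15] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. In *KDD*, 2015.

[RV14] M. Riondato and F. Vandin. Finding the true frequent itemsets. In *SDM*, 2014.

[Toi96] H. Toivonen. Sampling large databases for association rules. In *VLDB*, 1996.

[YH02] X. Yan and J. Han. gSpan: Graph-based substructure pattern mining. In *ICDM*, 2002.
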